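# A Cube-Root Law for Variance-Reduced Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced hard thresholding is a standard way to minimize an average of $n$ functions under an $\ell_0$ constraint. Its guarantees usually contain an error floor and need sparsity quadratic in the restricted condition number $\kappa$. Under the same assumptions, we give a method that matches every $k$-sparse vector to accuracy $\varepsilon$ with $O(\kappa k)$ nonzero entries and no error floor. It uses
$$\tilde O\big((n+\min\{n^{3/4}\kappa^{1/2},\ n^{5/6}(\kappa k)^{1/3}\})\log(1/\varepsilon)\big)$$
component evaluations. For convex components the minimum becomes $\min\{(n\kappa)^{1/2},n^{2/3}(\kappa k)^{1/3}\}$. For small $k$, both rates are polynomially better than the optimal rates for dense finite sums. The guarantee also covers approximately sparse comparators. In that form, we prove that both rates are optimal up to logarithms for all $n,\kappa,k$, among all randomized algorithms.

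## 1 Introduction

Sparse empirical risk minimization is the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad \|x\|_0\le k. \tag{1}$$
It is NP-hard, so one allows more than $k$ nonzero entries and competes with the best $k$-sparse vector $x^*$. Cost is measured in calls to the incremental first-order oracle (IFO), which returns $f_i(x)$ and $\nabla f_i(x)$.

Gradient hard thresholding follows each gradient step with an operator $\mathcal H_m$ that keeps the $m$ entries of largest magnitude. Jain et al. (2014) proved linear convergence at sparsity $O(\kappa^2k)$. Li et al. (2016) reduced the cost to $O((n+\kappa)\log(1/\varepsilon))$ for convex components, up to a statistical error. Growing mini-batches remove this error at a cost polynomial in $1/\varepsilon$ (Zhou et al., 2018; de Vazelhes et al., 2025). Axiotis and Sviridenko (2022) reached sparsity $O(\kappa k)$ with $\tilde O(\kappa)$ full gradients, and Lin et al. (2026) showed that sublinear powers of the condition number are conditionally hard.

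Our starting point is *Fight Fire with Fire* (Anonymous). Its Theorem 1 treats recursive estimators such as SARAH, and its Theorem 2 treats memory estimators such as SVRG. Both bounds contain a nonvanishing multiple of $\|\nabla f(x^*)\|^2$.

Without sparsity, the optimal costs are $n+\sqrt{n\kappa}$ for convex components and $n+n^{3/4}\sqrt\kappa$ for nonconvex ones, up to logarithms (Woodworth and Srebro, 2016; Allen-Zhu, 2017, 2018; Zhou and Gu, 2019). Zhou and Gu's lower bound is for linear-span methods under average smoothness. Separately, the rate $\tilde O(T^{-3})$ was recently obtained for a single smooth convex function on the $\ell_1$ ball (Ouyang, 2026, for quadratics; Martínez-Rubio et al., 2026; Loginov et al., 2026). Those methods use full gradients and unrestricted convexity. This suggests a question.

> Under restricted assumptions alone, can a sparse finite sum be solved faster than a dense one, and by how much?

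Our contributions are as follows.

1. We remove the error floor and obtain sparsity $O(\kappa k)$ at the cube-root costs stated in the abstract (Theorem 1).
2. We show how to repair the missing convexity locally, so that SARAH or SVRG produces either a descent step or a valid cut in $\tilde O(n)$ calls.
3. We prove matching lower bounds on instances whose comparator has small support (Theorem 2).

## 2 Understanding Restricted Curvature

### 2.1 Assumptions and accuracy

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The following are Assumptions 2 and 3 of Anonymous, where our $k$ is called $k^*$.

**Assumption 1 (RSC).** $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y\in\mathbb R^d$ with $\|x-y\|_0\le s$.

**Assumption 2 (RSS).** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i$ and all such $x,y$.

We put $\kappa=L/\mu$ and take $s=\lceil2^{20}\kappa k\rceil$. Constants are not optimized. There are two cases.

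- **Case G (general).** Nothing more is assumed, and $\nu=\sqrt n$.
- **Case C (convex components).** Also $D_{f_i}(x,y)\ge0$ whenever $\|x-y\|_0\le s$, and $\nu=n$.

Let $\sigma_k(u)=\|u-\mathcal H_k(u)\|_1$ and
$$\mathcal B(c,R)=\{u:\|u-c\|\le R,\ \|u-c\|_1\le2\sqrt kR\}.$$
We seek a sparse $\hat x$ such that
$$f(\hat x)\le f(u)+\frac\mu k\sigma_k(u)^2+\varepsilon\qquad\text{for all }u\in\mathcal B(0,R_0). \tag{2}$$
For $k$-sparse $u$ this reads $f(\hat x)\le f(u)+\varepsilon$. For other $u$, it is an objective-value form of instance optimality (Cohen et al., 2009).

### 2.2 From sparse to dense directions

Define a norm by $N(v)^2=\|v\|^2+\|v\|_1^2/s$. The next lemma uses Maurey's sampling argument, as in Shalev-Shwartz et al. (2010) and the transfer principle of Oliveira (2016).

**Lemma 1.** *For all $y,v\in\mathbb R^d$:*

*(a) $\|\nabla f_i(y+v)-\nabla f_i(y)\|\le2LN(v)$ and $|D_{f_i}(y+v,y)|\le LN(v)^2$. The same bounds hold for $f$.*

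*(b) $D_f(y+v,y)\ge\frac\mu2\|v\|^2-5L\|v\|_1^2/s$. In Case C, also $D_{f_i}(y+v,y)\ge-5L\|v\|_1^2/s$.*

*(c) Given $\nabla f(y+v)$, one can compute an $s$-sparse $\hat v$ with $f(y+\hat v)\le f(y+v)+5L\|v\|_1^2/s$.*

Fix $Q=\mathcal B(c,R)$ and $\delta=\mu R^2/2^{10}$. For $x,v\in Q$ we have $5L\|x-v\|_1^2/s\le\delta/8$ and $N(v-c)^2\le2R^2$. For $\alpha\in[0,1]$, applying (b) twice at the base point $(1-\alpha)x+\alpha v$ gives
$$f((1-\alpha)x+\alpha v)\le(1-\alpha)f(x)+\alpha f(v)-\alpha(1-\alpha)\Big(\frac\mu2\|x-v\|^2-\frac\delta8\Big). \tag{3}$$

### 2.3 A convex local problem

Let $\Lambda=\ln(3d)$, $q=1+1/\Lambda$ and $\psi(u)=\frac{e^2\Lambda}2\|u-c\|_q^2$. For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ (Ball et al., 1994). Since $\|v\|_1\le e\|v\|_q$, it follows that $D_\psi(v,u)\ge\frac12\|v-u\|_1^2$.

Set $\lambda=L/\nu$. Given $x\in Q$, a point $z$ and $0<\alpha\le1/(4\Lambda)$, define
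$$h_i(u)=\frac{f_i((1-\alpha)x+\alpha u)}{\alpha^2},\qquad r(u)=\frac\lambda2\|u-z\|^2+\frac{20L}s\psi(u),\qquad\phi=h+r,$$
where $h$ is the mean of the $h_i$. Parts (a) and (b) of Lemma 1 hold for $h_i$ and $h$ with the same constants. Hence
$$D_h\ge-\tfrac12D_r,\qquad D_\phi(v,u)\ge\tfrac\lambda2N(v-u)^2. \tag{4}$$
Let $u^\circ$ minimize $\phi$ on $Q$, and write $\gamma(u)=\phi(u)-\phi(u^\circ)$.

**Remark 1.** Adding $\psi$ to $f$ globally would cost a factor $\log d$ in sparsity. In the local problem its bias is multiplied by $\alpha^2$, while the progress per step is of order $\alpha$. This absorbs the logarithm.

## 3 Variance Reduction and Cuts

Let
$$P(u,g)=\arg\min_{v\in Q}\{\langle g,v\rangle+r(v)+4LN(v-u)^2\}.$$
Both solvers below start at $P(c,\nabla h(c))$. An epoch of length $m$ computes $u_1,\dots,u_m$ from $u_0$. It returns a uniformly random point of $u_0,\dots,u_{m-1}$, which starts the next epoch.

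### 3.1 The recursive estimator

In Case G we use SARAH (Nguyen et al., 2017) with the batch size of Fang et al. (2018). Take $m=\lceil26\sqrt n\rceil$, $g_0=\nabla h(u_0)$, and
$$u_{j+1}=P(u_j,g_j),\qquad g_j=g_{j-1}+\frac1m\sum_{i\in S_j}\big(\nabla h_i(u_j)-\nabla h_i(u_{j-1})\big),$$
where $S_j$ consists of $m$ independent uniform indices.

**Lemma 2.** *An epoch costs $O(n)$ calls. The output $\hat u$ after $E$ epochs satisfies $\mathbb E\gamma(\hat u)\le14\Lambda LR^22^{-E}$.*

### 3.2 The memory estimator

In Case C we use proximal SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014). Take $m=2828n$ and $\omega(u)=\frac12\|u\|^2+\psi(u)/s$. With a fresh uniform index $i$ at each step, set
$$g_j=\nabla h_i(u_j)-\nabla h_i(u_0)+\nabla h(u_0),$$
$$u_{j+1}=\arg\min_{v\in Q}\{\langle g_j,v\rangle+r(v)+706L\,D_\omega(v,u_j)\}.$$

**Lemma 3.** *In Case C, this solver satisfies the conclusions of Lemma 2.*

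### 3.3 Descent or cut

**Lemma 4.** *Suppose $\hat u\in Q$ and $\gamma(\hat u)\le\eta:=\delta^2/(2^{11}LR^2)$. Then $w=(1-\alpha)x+\alpha\hat u$ satisfies, for every $v\in Q$,*
$$f(w)\le(1-\alpha)f(x)+\alpha f(v)+\lambda\alpha^2\langle\hat u-z,v-\hat u\rangle+\alpha\delta/2.$$

So if $w$ does not improve enough on $x$, all much better points lie in a half-space far from $z$. We next bound how often this can happen.

The Steiner point of a compact convex set $K$ is $\operatorname{st}(K)=\mathbb E\arg\max_{v\in K}\langle g,v\rangle\in K$, where $g$ is standard Gaussian. Part (b) below is the movement argument of Bubeck et al. (2020). It was applied to optimization on the $\ell_1$ ball by Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026).

**Lemma 5.** *Let $Q=K_0\supseteq\dots\supseteq K_m\ne\emptyset$ be compact convex sets. Suppose $\operatorname{dist}(z_{l-1},K_l)\ge\rho$ for $1\le l\le m$.*

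*(a) If each $z_l$ is the projection of $c$ onto $K_l$, then $m\le R^2/\rho^2$.*

*(b) If each $z_l$ is within $\rho/2$ of $\operatorname{st}(K_l)$, then $m\le32(\sqrt kR/\rho)\ln(2(m+d))$.*

## 4 The Algorithm and Its Complexity

### 4.1 Upper bound

The outer loop shrinks $\ell_1$ balls around sparse centers, following Agarwal et al. (2012) and Juditsky et al. (2020). Choosing $\lambda$ so that a proximal problem costs $\tilde O(n)$ calls follows Catalyst (Lin et al., 2015). For a failure probability $p$, set
$$\Gamma=2^{10}\kappa/\nu,\qquad A=\min\{\Gamma^{1/2},(k\Gamma)^{1/3}\},\qquad\alpha=1/(A+4\Lambda).$$
Let $m_0$ be the least positive integer with $m_0>32A\ln(2(m_0+d))$, and set
$$T=\lceil4/\alpha\rceil+m_0,\qquad I=\lceil\log_2(2^{12}\kappa)\rceil,$$
$$J=1+\lceil\log_4(\mu R_0^2/\varepsilon)\rceil,\qquad E=\lceil\log_2(2^{35}\Lambda\kappa^2JIT/p)\rceil.$$
The *center* of $K$ is chosen as in Lemma 5(a) if $A=\Gamma^{1/2}$, and as in Lemma 5(b) otherwise.

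**Algorithm 1.** Start with $c=0$. For $j=0,\dots,J-1$:

1. Set $R=2^{-j}R_0$, $Q=\mathcal B(c,R)$, $\delta=\mu R^2/2^{10}$ and $\rho^2=\delta/(\lambda\alpha)$. Choose $x\in\arg\min_{v\in Q}\langle\nabla f(c),v\rangle$.
2. For $\Delta=2^{I-1}\delta,\dots,2\delta,\delta$, run a *phase*. Set $K=Q$ and repeat the following $T$ times, stopping if $K$ becomes empty.
   - Let $z$ be the center of $K$. Compute $\hat u$ by $E$ epochs, and put $w=(1-\alpha)x+\alpha\hat u$.
   - If $f(w)\le f(x)-\alpha\Delta/4$, set $x\leftarrow w$.
   - Otherwise set $K\leftarrow K\cap\{v:\langle\hat u-z,v-\hat u\rangle\ge\rho^2/4\}$.
3. Apply Lemma 1(c) with $y=c$ and $v=x-c$, and store $\tilde x_j=c+\hat v$. Then set $c\leftarrow\mathcal H_{2k}(x)$.

Return the stored point $\hat x$ with the smallest value of $f$.

Define
$$\mathcal C=n+n\min\Big\{\Big(\frac\kappa\nu\Big)^{1/2},\Big(\frac{\kappa k}\nu\Big)^{1/3}\Big\}=\begin{cases}n+\min\{n^{3/4}\kappa^{1/2},\ n^{5/6}(\kappa k)^{1/3}\}&\text{in Case G},\\ n+\min\{(n\kappa)^{1/2},\ n^{2/3}(\kappa k)^{1/3}\}&\text{in Case C}.\end{cases}$$

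**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $s=\lceil2^{20}\kappa k\rceil$. Let $0<\varepsilon\le\mu R_0^2$ and $0<p<1$. Algorithm 1 returns $\hat x$ with $\|\hat x\|_0\le s+2k$, and (2) holds with probability at least $1-p$. The number of IFO calls is*
$$O\big(\mathcal C\,J\ln^3(3d\kappa J/p)\big),\qquad J=O\big(\ln(2\mu R_0^2/\varepsilon)\big).$$

**Remark 2 (no error floor).** By RSC, a $k$-sparse $u$ with $f(u)\le f(0)$ has $\|u\|\le2\|\mathcal H_k(\nabla f(0))\|/\mu$. Taking this value as $R_0$ gives $f(\hat x)\le f(x^*)+\varepsilon$, whatever $\nabla f(x^*)$ is. If $0$ is added to the stored points, then also $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon+p(f(0)-f(x^*))$.

**Remark 3 (size of the gain).** The cube-root term is the smaller one exactly when $k<\sqrt{\kappa/\nu}$. For example, take $\kappa=n^2$ and bounded $k$. Omitting logarithms, the costs are:

| Rate | Case G | Case C |
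|---|---|---|
| Regularized hard thresholding, $n\kappa$ | $n^3$ | $n^3$ |
| Optimal dense finite-sum rate | $n^{7/4}$ | $n^{3/2}$ |
| $(\kappa k)^{1/3}$ full gradients | $n^{5/3}$ | $n^{5/3}$ |
| Theorem 1 | $n^{3/2}$ | $n^{4/3}$ |

**Remark 4 (model).** Theorem 1 concerns a new algorithm, rather than the SARAH-HT iteration. Its inner query points may be dense, which Assumptions 1 and 2 permit. We count oracle calls and assume that the explicit convex subproblems are solved exactly. The tolerance in Lemma 5(b) allows the Steiner point to be estimated by sampling, with no oracle calls.

### 4.2 Lower bound

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n,k\ge1$, $L\ge\mu>0$, $d\ge\max\{k,(2n\kappa)^{C_0}\}$ and $0<\varepsilon\le\mu R_0^2/4$. Consider instances with globally $L$-smooth components and a globally $\mu$-strongly convex mean. In Case C, require the components to be convex as well.*

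*Any randomized algorithm that achieves (2) with probability at least $2/3$ on every such instance makes, in the worst case, at least*
$$c_0\,\mathcal C/\ln(2n\kappa)$$
*IFO calls. Its queries and output may be arbitrary vectors. If (2) is required only for $k$-sparse $u$, the lower bound is $c_0n(1+\min\{k,\sqrt{\kappa/\nu}\})/\ln(2n\kappa)$.*

The proof uses Nesterov's chain with the flattened links of Woodworth and Srebro (2016). Hiding a bit in weakly biased signs across components is an idea from Peng et al. (2026). Assigning links to random components also appears in Zhou (2026). The usual random rotation would destroy sparsity, so we hide the chain as a path in a bounded-degree graph on the coordinates.

## 5 Conclusion

For the guarantee (2) in sufficiently high dimension, the IFO complexity is $\mathcal C$ up to logarithms. It is attained at sparsity $O(\kappa k)$ with no error floor.

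If only exactly sparse comparators matter, Theorem 1 still applies, and Theorem 2 shows it is optimal up to logarithms for $k\ge\sqrt{\kappa/\nu}$. For smaller $k$ we have not proved a matching lower bound for that weaker requirement. We also leave open whether the same rates are possible with sparse queries only.

## A Notation and Elementary Bounds

The norm $\|\cdot\|$ is Euclidean, $N_*$ is the dual norm of $N$, and $t_+=\max\{t,0\}$.

On $Q$ we have $0\le\psi\le16\Lambda kR^2$ and $\|\nabla\psi(u)\|_\infty\le e^2\Lambda\|u-c\|_q\le16\Lambda\sqrt kR$. So $D_\psi\le80\Lambda kR^2$ on $Q\times Q$. By the choice of $s$, for $u,v\in Q$,
$$0\le\frac{20L}s\psi(u)\le\frac{\Lambda\delta}2,\qquad D_r(v,u)\le3\Lambda LR^2. \tag{5}$$

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Split $v$ into blocks $v^1,v^2,\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\|v^{l+1}\|\le\|v^l\|_1/\sqrt s$, so
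$$\sum_l\|v^l\|\le\|v\|+\|v\|_1/\sqrt s\le2N(v).$$
Applying RSS block by block gives the gradient bound. Integrating along the segment gives the rest of (a).

For $v\ne0$, let $\hat v$ be the mean of $s$ independent samples, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $\hat v$ is $s$-sparse, and
$$\mathbb E\hat v=v,\qquad\mathbb E\|\hat v-v\|^2\le\|v\|_1^2/s,\qquad\|\hat v-v\|_1\le2\|v\|_1.$$
By (a),
$$f(y+\hat v)\le f(y+v)+\big[\langle\nabla f(y+v),\hat v-v\rangle+L\|\hat v-v\|^2\big]+4L\|v\|_1^2/s.$$
The bracket is an explicit quadratic with mean at most $L\|v\|_1^2/s$. Fixing the samples one at a time, without increasing its conditional mean, proves (c).

The same display gives $\mathbb Ef(y+\hat v)\le f(y+v)+5L\|v\|_1^2/s$. By RSC and Jensen's inequality, $\mathbb Ef(y+\hat v)\ge f(y)+\langle\nabla f(y),v\rangle+\frac\mu2\|v\|^2$. This proves (b) for $f$. In Case C the argument applies to each $f_i$ with $0$ in place of $\mu$. ∎

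### B.2 Proof of Lemma 2

Let $u,v\in Q$, $u^+=P(u,g)$ and $\xi=g-\nabla h(u)$. Use Lemma 1(a), the inequality $|\langle\xi,a\rangle|\le\|\xi\|^2/(4L)+LN(a)^2$, and the minimality of $u^+$:
$$\begin{aligned}\phi(u^+)&\le h(u)+\langle g,u^+-u\rangle+r(u^+)+2LN(u^+-u)^2+\tfrac{\|\xi\|^2}{4L}\\&\le h(u)+\langle g,v-u\rangle+r(v)+4LN(v-u)^2-2LN(u^+-u)^2+\tfrac{\|\xi\|^2}{4L}\\&\le\phi(v)+6LN(v-u)^2-2LN(u^+-u)^2+\tfrac{\|\xi\|^2}{2L}.\end{aligned}\tag{6}$$
With $u=c$, $\xi=0$ and $v=u^\circ$, this shows that the starting point has $\gamma\le12LR^2$. That holds in both cases.

In Case G take $v=u+\theta(u^\circ-u)$ with $\theta=1/(13\sqrt n)$. By (4),
$$\gamma(v)\le(1-\theta)\gamma(u)-\tfrac\lambda2\theta(1-\theta)N(u^\circ-u)^2.$$
Since $12L\theta\le(1-\theta)\lambda$, (6) yields
$$\gamma(u_{j+1})\le(1-\theta)\gamma(u_j)-2LN(u_{j+1}-u_j)^2+\|\xi_j\|^2/(2L). \tag{7}$$
The errors $\xi_j=g_j-\nabla h(u_j)$ form a martingale with $\xi_0=0$. By Lemma 1(a),
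$$\mathbb E\|\xi_j\|^2\le\frac{4L^2}m\sum_{l<j}\mathbb EN(u_{l+1}-u_l)^2.$$
Sum (7) over $j<m$ and take expectations. The negative terms absorb the errors, so $\theta\sum_{j<m}\mathbb E\gamma(u_j)\le\gamma(u_0)$. As $\theta m\ge2$, each epoch halves the expected gap. It costs at most $n+2m^2=O(n)$ calls. ∎

### B.3 Proof of Lemma 3

*Variance.* For $u\in Q$ put $y_i(u)=\nabla h_i(u)-\nabla h_i(u^\circ)$. For every $a\in\mathbb R^d$, Lemma 1 gives
$$\begin{aligned}-\langle y_i(u),a\rangle&=D_{h_i}(u+a,u)+D_{h_i}(u,u^\circ)-D_{h_i}(u+a,u^\circ)\\&\le11LN(a)^2+D_{h_i}(u,u^\circ)+10L\|u-u^\circ\|_1^2/s.\end{aligned}$$
Optimize over $a$ and average over $i$. This gives
$$\mathbb E_iN_*(y_i(u))^2\le44L\,D_\phi(u,u^\circ)\le44L\gamma(u),$$
where the last step uses the optimality of $u^\circ$. The error $\xi_j=g_j-\nabla h(u_j)$ equals $y_i(u_j)-y_i(u_0)$ minus its mean. Hence
$$\mathbb E_iN_*(\xi_j)^2\le352L(\gamma(u_j)+\gamma(u_0)). \tag{8}$$

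*One step.* Let $V(u)=706L\,D_\omega(u^\circ,u)+D_r(u^\circ,u)$. Since $\lambda D_\omega\le D_r$ and $\lambda=L/n$, we have $V(u)\le707n\,D_r(u^\circ,u)$. Write $u=u_j$ and $u^+=u_{j+1}$. Optimality of $u^+$ and $D_\omega(u^+,u)\ge\frac12N(u^+-u)^2$ give
$$\langle g_j,u^+-u^\circ\rangle+r(u^+)-r(u^\circ)+V(u^+)\le706L\,D_\omega(u^\circ,u)-353LN(u^+-u)^2.$$
By Lemma 1(a) and (4),
$$h(u^+)-h(u^\circ)\le\langle\nabla h(u),u^+-u^\circ\rangle+LN(u^+-u)^2+\tfrac12D_r(u^\circ,u).$$
Add these two inequalities and apply Young's inequality:
$$\gamma(u^+)+V(u^+)\le V(u)-\tfrac12D_r(u^\circ,u)-\langle\xi_j,u-u^\circ\rangle+\frac{N_*(\xi_j)^2}{1408L}.$$
Put $\Psi=\frac34\gamma+V/(1414n)$. By (8),
$$\mathbb E_i[\gamma(u^+)+V(u^+)]\le\gamma(u)+V(u)-\Psi(u)+\tfrac14\gamma(u_0).$$

*One epoch.* Summing over $j<m=2828n$ gives
$$\sum_{j<m}\mathbb E\Psi(u_j)\le(1+\tfrac m4)\gamma(u_0)+V(u_0)\le\tfrac m2\Psi(u_0).$$
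So each epoch halves $\mathbb E\Psi$, at a cost of $n+2m$ calls. At the starting point, $\Psi\le9LR^2+\frac32\Lambda LR^2$ by (5) and (6). The claim follows from $\gamma\le\frac43\Psi$. ∎

### B.4 Proof of Lemma 4

By (4), $\gamma(v)\ge\frac\lambda2\|v-u^\circ\|^2$ on $Q$. In particular $\|\hat u-u^\circ\|\le\sqrt{2\eta/\lambda}$. Since $Q$ has diameter at most $2R$,
$$\phi(\hat u)+\tfrac\lambda2\|v-\hat u\|^2\le\phi(v)+\eta+2R\sqrt{2\lambda\eta}\le\phi(v)+\delta/8.$$
Multiply by $\alpha^2$, expand the squares and use (5):
$$f(w)\le f((1-\alpha)x+\alpha v)+\lambda\alpha^2\langle\hat u-z,v-\hat u\rangle+\alpha^2(\Lambda\delta/2+\delta/8).$$
The last term is at most $\alpha\delta/4$, because $\alpha\le1/(4\Lambda)$. Now apply (3). ∎

### B.5 Proof of Lemma 5

(a) The projection inequality gives $\|z_l-c\|^2\ge\|z_{l-1}-c\|^2+\rho^2$, and $\|z_m-c\|\le R$.

(b) Let $S_l(g)=\max_{v\in K_l}\langle g,v\rangle$. Gaussian integration by parts gives $\operatorname{st}(K_l)=\mathbb E\nabla S_l(g)=\mathbb E[gS_l(g)]$. The vector $\operatorname{st}(K_{l-1})-\operatorname{st}(K_l)$ has length at least $\rho/2$. Let $a_l$ be its unit direction. Since $S_{l-1}\ge S_l$ and $S_0(g)-S_m(g)\le4\sqrt kR\|g\|_\infty$,
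$$\frac{m\rho}2\le\sum_l\mathbb E\big[\langle g,a_l\rangle(S_{l-1}(g)-S_l(g))\big]\le4\sqrt kR\ \mathbb E\big[\|g\|_\infty\max_l|\langle g,a_l\rangle|\big].$$
The last product is at most the largest square among $m+d$ standard normal variables. Each such variable $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$. By Jensen's inequality, the expectation is at most $4\ln(2(m+d))$. ∎

## C Proof of Theorem 1

**Probability and cost.** By Lemmas 2 and 3 and Markov's inequality, a local solve has $\gamma(\hat u)>\eta$ with conditional probability at most $2^{35}\Lambda\kappa^22^{-E}$. There are at most $JIT$ solves, so all of them succeed with probability at least $1-p$. Assume this from now on.

The total cost is $O(nJITE)$. Since $A\le32\sqrt\kappa$, we have $T=O((1+A)\ln(3d\kappa))$. Both $I$ and $E$ are $O(\ln(3d\kappa J/p))$, and $n(1+A)=O(\mathcal C)$. This gives the stated cost. Each stored point is a $2k$-sparse vector plus an $s$-sparse vector.

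**Each phase halves the gap bound.** Fix a stage. Let $v^*$ minimize $f$ on $Q$, and call $f(x)-f(v^*)$ the gap. By Lemma 1(a), the gap after step 1 is at most
$$\langle\nabla f(c),x-v^*\rangle+LN(x-c)^2+LN(v^*-c)^2\le4LR^2\le2^I\delta.$$

Suppose a phase starts with gap at most $2\Delta$ and ends with gap above $\Delta$. The value $f(x)$ never increases, so the gap exceeds $\Delta$ throughout. Fewer than $4/\alpha$ steps are accepted. At a rejected step, Lemma 4 gives
$$f(x)-\alpha\Delta/4<f(w)\le f(x)-\alpha\Delta+\lambda\alpha^2\langle\hat u-z,v^*-\hat u\rangle+\alpha\delta/2.$$
As $\Delta\ge\delta$, this implies $\langle\hat u-z,v^*-\hat u\rangle>\rho^2/4$. Thus $\hat u\ne z$ and $v^*$ stays in $K$, so the phase runs for all $T$ steps. Every $v$ that survives the cut satisfies
$$\|\hat u-z\|\,\|v-z\|\ge\langle\hat u-z,v-z\rangle\ge\rho^2/4+\|\hat u-z\|^2\ge\rho\|\hat u-z\|.$$
Hence Lemma 5 applies, with $R^2/\rho^2=\Gamma\alpha\le\Gamma/A$.

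If $A=\Gamma^{1/2}$, there are at most $A<m_0$ cuts. Otherwise $\sqrt kR/\rho\le\sqrt{k\Gamma/A}=A$, and reaching $m_0$ cuts would contradict the definition of $m_0$. So the phase has fewer than $T$ steps, a contradiction.

By induction over the phases and Lemma 1(c), every stage ends with
$$f(x)\le\min_Qf+\delta,\qquad f(\tilde x_j)\le f(x)+\delta. \tag{9}$$

**A comparator is either matched or localized.** Suppose (2) fails for some $u$, and write $\sigma=\sigma_k(u)$. Then
$$f(\tilde x_j)>f(u)+\mu\sigma^2/k+\varepsilon\quad\text{for every }j. \tag{10}$$
We show that $u\in Q$ at every stage. This holds at stage $0$. If it holds at a stage of radius $R$, then (9) and (10) give
$$\mu\sigma^2/k+\varepsilon<2\delta,\qquad f(u)\le f(x)+\delta. \tag{11}$$
In particular $\sigma\le\sqrt kR/8$. Apply (3) and (9) to the midpoint of $x$ and $u$:
$$f(x)-\delta\le f(x)+\frac\delta2-\frac\mu8\|x-u\|^2+\frac\delta{32}.$$
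Therefore $\|x-u\|^2\le16\delta/\mu=R^2/64$.

Entries of $u$ beyond the largest $2k$ have magnitude at most $\sigma/k$, and their magnitudes sum to at most $\sigma$. So $\|u-\mathcal H_{2k}(u)\|\le\sigma/\sqrt k$. The next center $c'=\mathcal H_{2k}(x)$ is a best $2k$-sparse approximation of $x$, so
$$\|c'-u\|\le\|\mathcal H_{2k}(u)-x\|+\|x-u\|\le2\|x-u\|+\sigma/\sqrt k\le R/2.$$
Separating the at most $3k$ coordinates in the supports of $c'$ and $\mathcal H_k(u)$ gives
$$\|c'-u\|_1\le\sqrt{3k}\,R/2+\sigma\le\sqrt kR.$$
Thus $u\in\mathcal B(c',R/2)$, which completes the induction. At the last stage $2\delta\le\varepsilon$, contradicting (11). ∎

## D Proof of Theorem 2

Apart from the problem parameters, notation in this appendix is local. We draw a random instance and fix the algorithm's random coins. Let $q$ be its query budget.

### D.1 The term $n$

Choose an index $i_0$ and a sign $b$ uniformly, and let
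$$f_i(x)=\tfrac\mu2\|x\|^2-n\mu R_0\,b\,x_1\mathbf 1[i=i_0].$$
The $1$-sparse comparator $bR_0e_1$ has value $-\mu R_0^2/2$, so (2) forces $b\hat x_1>0$. The sign is hidden until $i_0$ is queried. The success probability is therefore at most $\frac12+\frac q{2n}$, and $q\ge n/3$.

### D.2 A hidden path

Fix $M\ge2$ and put $P=1728M^3$. Let $\ell=O(\ln(2nM))$ be the least integer with
$$M\sqrt{nMP(3/4)^\ell}\le\tfrac12.$$
Nodes are pairs $v=(t,w)$ with $0\le t<M$ and $w\in\{\pm1\}^\ell$. For $t<M-1$, the node has two children $v^\sigma=(t+1,(w_2,\dots,w_\ell,\sigma))$, where $\sigma=\pm1$. Every node has at most two parents.

Give each nonterminal node an independent uniform sign $b_v$. Starting from a fixed $v_0$ in layer $0$, these signs define a path $v_{t+1}=v_t^{b_{v_t}}$.

Each nonterminal node also has labels $\xi_{v,1},\dots,\xi_{v,n}$. They are an independent uniform permutation of the following list.

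- **Case G.** Let $n_0$ be the least integer that is at least $\sqrt n$ and has the parity of $n$. The list has $(n+n_0)/2$ copies of $b_v$ and $(n-n_0)/2$ copies of $-b_v$. Put $a_\sigma(\xi)=(1+\sigma\xi n/n_0)/2$.
- **Case C.** The list has one $b_v$ and $n-1$ zeros. Put $a_\sigma(\xi)=n\mathbf 1[\xi=\sigma]$.

In both cases,
$$|a_\sigma|\le\nu,\qquad\frac1n\sum_ia_\sigma(\xi_{v,i})=\mathbf 1[\sigma=b_v]. \tag{12}$$

Let $m=\lfloor n/100\rfloor$, and let $\mathcal D_\pm$ be the law of the first $m$ labels given $b_v=\pm1$. We claim that
$$\operatorname{TV}(\mathcal D_+,\mathcal D_-)\le\tfrac12. \tag{13}$$
This is trivial if $m=0$. In Case C the distance is $m/n$. In Case G with $n\ge100$, we have $n_0\le1.2\sqrt n$. After $j<m$ labels, the two conditional probabilities of $+1$ lie in $[0.43,0.57]$. They differ by $n_0/(n-j)\le1.22/\sqrt n$. Each label therefore adds at most $7/n$ to the Kullback–Leibler divergence, and Pinsker's inequality gives (13).

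**Lemma 6.** *In each round, let a player choose an index $i$, touch at most $P$ nodes, and learn their labels $\xi_{v,i}$. Suppose $J=\lfloor(M-1)/\ell\rfloor\ge1$. The probability of touching $v_{M-1}$ within $W=J(m+1)$ rounds is at most $1/2$.*

*Proof.* Let $\tau_j$ be the first round that touches a path node in a layer at least $j\ell$. If $v_{M-1}$ is touched within $W$ rounds, then $1\le\tau_0\le\dots\le\tau_J\le W$. So one of the events
$$\mathcal E_j=\{\tau_{j+1}\le\min(W,\tau_j+m)\},\qquad0\le j<J,$$
occurs.

By exchangeability, we may treat the labels of each node as a tape. Each new pair $(v,i)$ reads the next symbol on the tape of $v$. This preserves the joint law of the signs and the transcript.

Fix $j$, put $t_0=j\ell$, and condition on all signs and tapes in layers below $t_0$. This fixes $v_{t_0}$. The remaining path signs $\beta_t=b_{v_t}$ are independent and uniform. Given $\beta$, the remaining tapes are independent. The tape at $v_t$ has the law for the sign $\beta_t$, and each off-path tape has the equal mixture of the two laws. Call this joint law $\mathbb P$.

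Let $\mathbb P_0$ be the law in which all remaining tapes have the mixture law, independently of $\beta$. Under $\mathbb P_0$ the player's run is independent of $\beta$. Each $v_t$ with $t\ge t_0+\ell$ is uniform in its layer. A union bound over the touched nodes gives $\mathbb P_0(\mathcal E_j)\le WP2^{-\ell}$.

To decide whether $\mathcal E_j$ occurs, run the player up to round $\min(\tau_{j+1},\tau_j+m,W)$, without answering that round. This reads at most $m$ symbols at each of $v_{t_0},\dots,v_{t_0+\ell-1}$, and none at later path nodes. So $\mathcal E_j$ is determined by $\beta$, the off-path tapes, and the length-$m$ prefixes $Y_t$ of those $\ell$ tapes. On these variables the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is
$$Z=\prod_{t=t_0}^{t_0+\ell-1}(1+\beta_t\varrho(Y_t)),\qquad\varrho=\frac{\mathcal D_+-\mathcal D_-}{\mathcal D_++\mathcal D_-}.$$
Under the mixture law, $\mathbb E\varrho^2\le\mathbb E|\varrho|=\operatorname{TV}(\mathcal D_+,\mathcal D_-)\le\frac12$. Hence $\mathbb E_0Z^2\le(3/2)^\ell$. By Cauchy–Schwarz,
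$$\mathbb P(\mathcal E_j)\le\sqrt{WP(3/4)^\ell}.$$
Sum over $j$, using $J\le M$ and $W\le nM$. ∎

### D.3 The finite sum

Assign one coordinate to each node. Any further coordinates enter only through $\|x\|$. Let $\tau=1/(4M)$ and $H(t)=\frac12(t-\tau)_+^2$, and define
$$G_i(x)=\tfrac12(1-x_{v_0})_+^2+\sum_{v,\sigma}a_\sigma(\xi_{v,i})H(x_v-x_{v^\sigma}).$$
By (12), the mean is the nonnegative convex function
$$G(x)=\tfrac12(1-x_{v_0})_+^2+\sum_vH(x_v-x_{v^{b_v}}).$$
In Case C every $G_i$ is convex too.

The graph has degree at most $4$, so $\nabla G_i$ is $9\nu$-Lipschitz. Also $G_i(0)=\frac12$ and $\|\nabla G_i(0)\|=1$. On the ball of radius $3\sqrt M$ we therefore have $|G_i|=O(\nu M)$ and $\|\nabla G_i\|=O(\nu\sqrt M)$.

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $\chi(x)=\chi_0(\|x\|/\sqrt M)$. By the product rule, $\nabla(\chi G_i)$ is $C_1\nu$-Lipschitz for an absolute constant $C_1\ge1$.

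The function $U(x)=(\|x\|-\sqrt M)_+^2$ is convex and $2$-smooth. Its Hessian is at least the identity for $\|x\|\ge2\sqrt M$. Hence $\chi G+C_1\nu U$ is convex: along any line, its derivative is continuous and is nondecreasing both inside and outside the ball of radius $2\sqrt M$. In Case C the same holds with $G_i$ in place of $G$. Set
$$f_i=B(\chi G_i+C_1\nu U)+\tfrac\mu2\|x\|^2,\qquad B=\frac L{6C_1\nu}.$$
For $\kappa\ge2$, this instance belongs to the class in Theorem 2.

Say that $x$ *touches* $v$ if $\|x\|\le3\sqrt M$ and $|x_{v'}|>\tau/2$ for $v'=v$ or for a child $v'$ of $v$. In that ball at most $576M^3$ coordinates exceed $\tau/2$ in magnitude, so at most $P$ nodes are touched. The oracle's answer at $(i,x)$ is determined by $x$ and the labels $\xi_{v,i}$ of touched nodes. Thus an IFO algorithm is a player in Lemma 6, with its output counted as one extra round.

### D.4 A successful output touches the last node

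Suppose $x$ does not touch $v_{M-1}$. If $\|x\|>2\sqrt M$, then $f(x)\ge BU(x)\ge B$. Otherwise $|x_{v_{M-1}}|\le\tau/2$, and
$$(1-x_{v_0})+\sum_{t<M-1}(x_{v_t}-x_{v_{t+1}}-\tau)\ge\tfrac12.$$
Cauchy–Schwarz applied to the positive parts of these $M$ terms gives $G(x)\ge1/(8M)$. In both situations,
$$f(x)\ge B/(8M). \tag{14}$$

Let $u$ be the indicator vector of the path. Then $G(u)=U(u)=0$, so $f(u)=\mu M/2$. Also $\sigma_k(u)\le M$. The rescaling $f_i\mapsto a^2f_i(\cdot/a)$ preserves $L$ and $\mu$, so we may assume $R_0^2=\max\{M,M^2/k\}$. Then $u\in\mathcal B(0,R_0)$, and (2) implies $f(\hat x)<2\mu R_0^2$.

Choose
$$M=\Big\lfloor c_1\min\big\{(\kappa/\nu)^{1/2},(\kappa k/\nu)^{1/3}\big\}\Big\rfloor,\qquad c_1=(96C_1)^{-1/2}.$$
If $M<2$ or $M\le\ell$, then $\mathcal C=O(n\ln(2n\kappa))$, and Section D.1 proves the bound.

Otherwise $\kappa\ge2$ and $J\ge M/(2\ell)$. The construction uses $M2^\ell\le(2n\kappa)^{C_0}$ coordinates. By the choice of $M$,
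$$B\ge16\mu\max\{M^2,M^3/k\}=16\mu MR_0^2.$$
So (14) shows that a successful output touches $v_{M-1}$. By Lemma 6, success with probability $2/3$ requires
$$q\ge J(m+1)\ge\frac{nM}{200\,\ell}.$$
Together with Section D.1, this proves the first bound.

For $k$-sparse comparators, take $M=\lfloor c_1\min\{k,\sqrt{\kappa/\nu}\}\rfloor$ instead. Then $u$ is $k$-sparse and $M^3/k\le M^2$, so the same argument gives the second bound. ∎
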